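\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbf R}
\newcommand{\bK}{\mathbf K}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fm}{\mathfrak m}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\tO}{\widetilde O}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear Systems in Normal Domains and\\
a Softly Optimal Method for Two Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We solve linear systems in a commutative domain itself, rather than in its
field of fractions. Over a Krull domain, in particular over a Noetherian
normal domain, suitable combinations of the columns turn any system into one
linear equation. In polynomial rings over a large field or over $\mathbb Z$,
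random combinations are suitable, and the reduction takes as many ring
operations as matrix multiplication, up to a constant factor.
For $n$ equations in $m$ unknowns with coefficients of degree at most $D$ in
$F[x,y]$, $F$ a field, we obtain a Las Vegas algorithm that finds a polynomial
solution, or proves that there is none, in $\tO(mn^3D^3)$ field operations.
In characteristic zero there are solvable systems with $m=n+1$ all of whose
solutions have $\Omega(mn^3D^3)$ monomials. In this case the algorithm is
therefore worst-case optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}
Let $\bR$ be a commutative domain and $\bK$ its field of fractions. Consider
a system
$$
Av=c,\qquad A\in\bR^{n\times m},\quad c\in\bR^n. \eqno(1.1)
$$
A solution in $\bK^m$ is called {\em rational}, and a solution in $\bR^m$ is
called {\em Diophantine}. Our subject is the cost of finding a Diophantine
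solution. We write $O(n^\be)$, $2<\be\le3$, for the cost of multiplying
matrices of order $n$, and $\tO$ hides logarithmic factors. A Las Vegas
algorithm always answers correctly, and its cost is an expected value.

\smallskip
(1). {\bfseries Principal ideal domains}. Over $\mathbb Z$ and $F[x]$ a
Diophantine solution is a combination of a few random rational solutions whose
denominators generate the unit ideal. This method is due to Giesbrecht
\cite{Gie} and to Mulders and Storjohann \cite{MS99,MS04}. The rational
solutions are found by lifting \cite{Dix,Sto}.

\smallskip
(2). {\bfseries Other domains}. Malaschonok \cite{Mal} proposed to use this
method in any commutative domain. One of his iterations solves $m-r+1$ square
systems, $r=\rank A$, that share $r-1$ columns, and tests whether the
denominators generate the unit ideal. The columns are then permuted. He asked
how many iterations are needed in rings other than $\mathbb Z$.

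For the equation $xv_1+yv_2=x+y$ over $F[x,y]$ these iterations never succeed.
In fact, the denominators of the basic solutions suffice for all systems
exactly when $\bR$ is a Pr\"ufer domain (Theorem 1).

\smallskip
(3). {\bfseries Normal domains}. We keep the $r-1$ shared columns of
\cite{Mal}, now chosen as combinations $G$ of the columns $a_j$ of $A$, and
replace the unit ideal test by the equation
$$
\sum_{j=1}^m\det(G,a_j)\,u_j=\det(G,c).
$$
In a Krull domain $G$ can always be chosen so that this equation is equivalent
to the system. Among Noetherian domains, exactly the normal ones always admit
a choice of the required kind (Theorems 2 and 3). Theorem 4 bounds the
probability that a random choice fails. In polynomial rings over $\mathbb Z$
or over a large field, at most two iterations are needed on average.

The algebra here is that of Bourbaki's theorem, by which a torsion-free module
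over a normal domain is an extension of an ideal by a free module
\cite[VII, \S4, no.~9]{Bou}; see \cite{HKS} for determinantal descriptions of
the ideal. Random combinations that preserve the divisors of minors go back to
\cite{KKS}. Our contribution is to make this into a method for solving
systems.

\smallskip
(4). {\bfseries Polynomials in two variables}. Let $\bR=F[x,y]$, and let the
entries of $A$ and $c$ have total degree at most $D\ge1$. Polynomial time is
known for any fixed number of variables, by Hermann's method \cite{Her}; for
integer coefficients see \cite{Asc,MU}. If $m=O(n)$, that method gives a system
over $F[x]$ of order $O(n^2D)$ and degree $O(D)$. With \cite{MS04,Sto} it is
solved in
$$
\tO(n^{2\be}D^{\be+1})
$$
operations in $F$. This is the best bound that we can derive directly from
published algorithms. For one equation with a fixed number of coefficients,
Gr\"obner bases cost $\tO(D^{\be+1})$ \cite{SS}. Faster algorithms are known
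for two polynomials under genericity or regularity assumptions \cite{HL,Vil}.

Our main result (Theorem 6) is a Las Vegas algorithm of cost
$$
\tO(mn^3D^3).
$$
It makes no assumption on the system and does not use fast matrix
multiplication. For $m=O(n)$, solvability alone can be tested by a Monte Carlo
algorithm in $\tO((nD)^{\be+1})$ operations (Theorem 7). For fixed $D$ the
exponent of $n$ thus falls from $2\be$ to $4$ for solving, and to $\be+1$ for
testing.

\smallskip
(5). {\bfseries The size of a solution}. In characteristic zero some systems
with $m=n+1$ have only solutions with $\Omega(mn^3D^3)$ monomials (Theorem 8).
So no algorithm that writes a solution explicitly can be faster in the worst
case, apart from logarithmic factors. We count operations in $\bR$ or in $F$,
and make no claim about bit complexity.

\section{Reduction of a System to One Equation}
\subsection{Basic Solutions}
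Put $r=\rank A$. If $\rank(A,c)>r$, there is no solution. Otherwise any $r$
independent rows form an equivalent system. The case $r=0$ is trivial. In
Sections 2.1 and 2.2 we therefore assume that $A$ has $r\ge1$ rows. Its columns
are $a_1,\ldots,a_m$.

A rational solution $v$ is {\em basic\/} if it is supported on $r$ independent
columns. Its {\em denominators\/} are the elements $s\in\bR$ with
$sv\in\bR^m$. A domain is a {\em Pr\"ufer domain\/} if its localizations at
maximal ideals are valuation rings. The next theorem is in the spirit of the
known local theory of these domains \cite{DL}.

\begin{theorem}
The domain $\bR$ is a Pr\"ufer domain if and only if, for every system with a
Diophantine solution, the denominators of the basic solutions generate the
unit ideal.
\end{theorem}

\begin{proof}
Let $\bR_\fm$ be a valuation ring. Choose $r$ columns whose determinant has the
least valuation. By Cramer's rule all columns of $A$, and hence $c$, are
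$\bR_\fm$-combinations of them. So the corresponding basic solution has a
denominator outside $\fm$.

If $\bR_\fm$ is not a valuation ring, there are nonzero $a,b\in\bR$ with
$a/b,\,b/a\notin\bR_\fm$. The equation $av_1+bv_2=a+b$ has the solution
$(1,1)$. Its basic solutions are $(1+b/a,0)$ and $(0,1+a/b)$, and all their
denominators lie in $\fm$. \qed
\end{proof}

\subsection{The Theorems of Reduction}
Denote by $L\subset\bR^r$ the module generated by $a_1,\ldots,a_m,c$. For
$B\in\bR^{m\times(r-1)}$ put
$$
G=AB=(g_1,\ldots,g_{r-1}),\qquad \De(w)=\det(G,w)\quad(w\in\bK^r).
$$
The {\em reduced equation\/} of the system is
$$
\De(a_1)u_1+\cdots+\De(a_m)u_m=\De(c). \eqno(2.1)
$$

\begin{definition}
The matrix $B$ is {\em admissible\/} if $\rank G=r-1$ and
$$
L\cap G\bK^{r-1}=G\bR^{r-1}.
$$
\end{definition}

\begin{theorem}
Every Diophantine solution of (1.1) satisfies (2.1). Let $\rank G=r-1$ and let
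$u\in\bR^m$ satisfy (2.1). Then there is a unique $z\in\bK^{r-1}$ with
$Gz=c-Au$, and $u+Bz$ is a rational solution of (1.1). If $B$ is admissible,
then $z\in\bR^{r-1}$, and the vectors $u+Bz$ are exactly the Diophantine
solutions of (1.1).
\end{theorem}

\begin{proof}
Equation (2.1) says that $\De(c-Au)=0$. If $\rank G=r-1$, the kernel of $\De$
is $G\bK^{r-1}$. This gives $z$, and $A(u+Bz)=c$. Since $c-Au\in L$,
admissibility gives $z\in\bR^{r-1}$. A Diophantine solution $v$ is obtained
from $u=v$, $z=0$. \qed
\end{proof}

Now let $\bR$ be a Krull domain that is not a field. The letter $\fp$ denotes
a prime ideal of height one. We use three facts: each $\bR_\fp$ is a discrete
valuation ring, $\bR=\bigcap\bR_\fp$, and a nonzero element lies in only
finitely many $\fp$. Noetherian normal domains and unique factorization
domains are Krull domains.

The space $\bar L_\fp=L_\fp/\fp L_\fp$ has dimension $r$ over the residue field
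at $\fp$. Call $g_1,\ldots,g_i$ {\em good at\/} $\fp$ if they are independent
in $\bar L_\fp$, and {\em good\/} if they are good at every $\fp$.

If $g_1,\ldots,g_{r-1}$ are good, then $B$ is admissible. Indeed, a linear
relation over $\bK$ can be scaled to give a nontrivial relation in
$\bar L_\fp$, so $\rank G=r-1$. If $Gz\in L$ and $z\notin\bR_\fp^{r-1}$, the
same scaling of $z$ again gives a nontrivial relation in $\bar L_\fp$. Thus $z$
is integral at every $\fp$.

We choose the columns one at a time. Let $i\le r-1$, let $g_1,\ldots,g_{i-1}$
be good, and write $g_i=\sum_j\la_ja_j$. Complete $g_1,\ldots,g_{i-1}$ to a
nonsingular matrix by $r-i+1\ge2$ columns of $A$. After renumbering, $a_1$ and
$a_2$ are among them. Let $\de$ be the determinant of this matrix, and let
$\de_k$ $(k=1,2)$ be the determinant with $a_k$ replaced by $g_i$. Then
$$
\de_1=\la_1\de+\de_1',\qquad \de_2=\la_2\de+\de_2', \eqno(2.2)
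$$
where $\de'_1,\de'_2$ depend on neither $\la_1$ nor $\la_2$. We need two
observations.

\smallskip
{\bfseries 1.} For every $\fp$ some column $a_j$ lies outside the span of
$g_1,\ldots,g_{i-1}$ in $\bar L_\fp$. This holds because $L$ has only one
further generator, so the columns span a subspace of dimension at least
$r-1>i-1$.

{\bfseries 2.} If $g_1,\ldots,g_i$ are not good at $\fp$, then
$\de_1,\de_2\in\fp$. This holds because a relation in $\bar L_\fp$ is also a
relation among the columns reduced modulo $\fp$.

\begin{theorem}
Over a Krull domain every system has an admissible matrix. Over a domain that
is not integrally closed some system of two equations has none.
\end{theorem}

\begin{proof}
The case of a field is trivial. Otherwise we construct $g_i$. For each of the
finitely many primes $\fp$ containing $\de$, take a column $a_{j(\fp)}$ given
by observation 1. Take also $e_\fp\notin\fp$ lying in all the other such
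primes. The choice $g_i=\sum e_\fp a_{j(\fp)}$ is good at these primes, and
stays so if multiples of $\de$ are added to $\la_1,\la_2$.

Adding $\de$ to $\la_1$ if necessary, we make $\de_1\ne0$. Consider the
finitely many primes that contain $\de_1$ but not $\de$. By prime avoidance
there is an element $\mu$ lying in exactly those of them that do not contain
$\de_2$. Add $\de\mu$ to $\la_2$. By (2.2) the new $\de_2$ lies in none of
these primes. By observation 2, $g_1,\ldots,g_i$ are good.

Conversely, let $t\in\bK\setminus\bR$ be integral over $\bR$. Choose $b\ne0$
with $J=b\bR[t]\subset\bR$. The ideal $J$ is finitely generated. Take $c=0$ and
a matrix $A$ whose columns generate $L=J\oplus J$. For every nonzero $g\in L$
we have $tg\in L\setminus\bR g$. \qed
\end{proof}

\begin{theorem}
Let $\bR$ be a Krull domain that is not a field, and let $\La\subset\bR$ be a
finite set. Suppose that each residue class modulo each prime of height one
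contains at most $\eps|\La|$ elements of $\La$. Suppose that for all
$B\in\La^{m\times(r-1)}$ each nonzero minor of order $r$ of $(A,AB)$ lies in at
most $\nu$ primes of height one. Then a uniformly random
$B\in\La^{m\times(r-1)}$ is admissible with probability at least
$$
1-(r-1)(2\nu+1)\eps .
$$
\end{theorem}

\begin{proof}
Fix good $g_1,\ldots,g_{i-1}$. For a prime $\fp$ containing $\de$, take $a_j$
as in observation 1 and fix all coefficients except $\la_j$. At most one
residue class of $\la_j$ is bad at $\fp$. These primes therefore cause failure
with probability at most $\nu\eps$.

By (2.2), $\de_1=0$ with probability at most $\eps$. Now fix all coefficients
except $\la_2$, with $\de_1\ne0$. A bad prime not containing $\de$ must be one
of the at most $\nu$ primes containing $\de_1$, and these do not depend on
$\la_2$. For each of them the condition $\de_2\in\fp$ determines at most one
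residue class of $\la_2$. This adds at most $\nu\eps$. Summing over
$i=1,\ldots,r-1$ completes the proof. \qed
\end{proof}

\subsection{The Estimate of the Complexity}
Here are two examples. In both, the entries of $A$ have degree at most
$D\ge1$.

For $\bR=F[x_1,\ldots,x_k]$ take $\La\subset F$. Then $\eps=1/|\La|$ and
$\nu=rD$.

For $\bR=\mathbb Z[x_1,\ldots,x_k]$, $k\ge1$, take
$$
\La=\{e_0+e_1x_1+\cdots+e_tx_1^t \mid 0\le e_0<2^t,\ e_1,\ldots,e_t\in\{0,1\}\}.
$$
Modulo a prime number, the $2^t$ elements with a given $e_0$ are distinct.
Modulo a nonconstant irreducible polynomial, the $2^t$ elements with given
$e_1,\ldots,e_t$ are distinct. So $\eps=2^{-t}$. Let $\|A\|$ bound the sum of
the absolute values of the coefficients in each entry. Counting polynomial and
integer factors separately, we may take
$$
\nu=r(D+t)+r\log_2(2^{t+1}rm\|A\|).
$$
Thus $t=O(\log(2rD\log(2m\|A\|)))$ gives failure probability at most $1/2$.

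\begin{corollary}
Let $n,m\le s$, and let $(r-1)(2\nu+1)\eps\le1/2$ in Theorem 4. Suppose that
$\bR$ has a division algorithm that also detects non-divisibility. Then a Las
Vegas algorithm finds a Diophantine solution of (1.1), or proves that there is
none, with $O(s^\be)$ operations in $\bR$ and, on average, at most two calls to
a solver for one linear equation.
\end{corollary}

\begin{proof}
Ranks, independent rows and columns, determinants and inverses over $\bK$ cost
$O(s^\be)$ operations \cite{IMH}; fractions are stored as pairs. Choose $B$,
and choose again if $\rank G<r-1$. Take a column $a$ of $A$ with
$\De(a)\neq0$ and compute the adjoint matrix $(G,a)^*$. Its last row is the
form $\De$.

If (2.1) has no solution, neither has (1.1). Otherwise a solution $u$ gives
$$
(G,a)^*(c-Au)=\De(a)\binom z0 .
$$
If the divisions by $\De(a)$ are exact, return $u+Bz$. If not, repeat. An
admissible $B$ never leads to a repetition. \qed
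\end{proof}

\section{One Equation in $F[x,y]$}
From now on $\bR=F[x,y]$, and we count arithmetic operations and zero tests in
$F$. Random elements are drawn from a set $\La\subset F$ with
$|\La|\ge\gamma N^3$. Here $N$ is the degree bound in use and $\gamma$ is a
large absolute constant. If $F$ is too small, we work in an extension of degree
$O(\log 2N)$. An $F$-linear projection of the extension onto $F$, applied to
the coefficients, maps solutions to solutions.

We use the softly linear algorithms for multiplication, division, evaluation,
interpolation, the extended Euclidean algorithm, resultants and rational
reconstruction in one variable \cite{GG}. Kronecker substitution extends
multiplication and exact division to two variables. The greatest common
divisor of two polynomials of degree at most $N$ in $F[x,y]$ costs $\tO(N^3)$
\cite{GG}.

Each $w\in F(x)[y]$ is uniquely written as $w=w_++w_-$, where $w_+\in\bR$ and
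all coefficients of $w_-$ are proper fractions in $x$. Thus $\deg_xw_-<0$. We
use the same notation for vectors.

\subsection{Two Coprime Coefficients}
\begin{lemma}
Let $f\ne0$ and $g$ be coprime polynomials of degree at most $N$. Let $u\in\bR$
satisfy $\deg_xu=O(N^2)$ and $\deg_yu=O(N)$. There are unique $a,t\in F(x)[y]$
with
$$
af+tg=u,\qquad \deg_yt<\deg_yf. \eqno(3.1)
$$
In $\tO(N^3)$ operations one can compute a nonzero $P\in F[x]$ and the
polynomials $Pa,Pt\in\bR$. All three have degree $O(N^2)$ in $x$ and $O(N)$ in
$y$.
\end{lemma}

\begin{proof}
If $\deg_yf=0$, take $t=0$ and $P=f$. Otherwise (3.1) is a nonsingular system
of Sylvester type for the coefficients of $a$ and $t$. It has order $O(N)$, and
its matrix has degree at most $N$ in $x$. Up to sign, its determinant $P$ is
$\mathrm{Res}_y(f,g)$ times a power of the leading coefficient of $f$.
Cramer's rule gives the degree bounds.

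Evaluate at $O(N^2)$ values of $x$, discarding the $O(N^2)$ values at which the
resultant or a leading coefficient vanishes. At each remaining value the
Euclidean algorithm gives $P,a,t$ in $\tO(N)$ operations. Then
interpolate. \qed
\end{proof}

\begin{corollary}
If moreover $\deg_yu<N$, then a polynomial of degree less than $3N$ congruent
to $u$ modulo $(f,g)$ can be found in $\tO(N^3)$ operations.
\end{corollary}

\begin{proof}
The polynomial $u-a_+f-t_+g=a_-f+t_-g$ has degree less than $N$ in $x$ and less
than $2N$ in $y$. \qed
\end{proof}

This is division with remainder by the Sylvester matrix; compare \cite{Vil}.

\subsection{Any Number of Coefficients}
We use the Toeplitz preconditioners of \cite{KS,Gie}, lifting as in
\cite{Dix}, and the certificates of \cite{MS04}.

\begin{lemma}
Let $\bar T$ be a matrix with $e$ rows and of rank $e$ over an extension of
$F$. Let $E=(\eta_{i-k})$ be a Toeplitz matrix with $e$ columns and independent
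random $\eta_l\in\La$. Then $\bar TE$ is singular with probability at most
$e/|\La|$.
\end{lemma}

\begin{proof}
Regard $\eta_l$ as an indeterminate of weight $l^2$. By the rearrangement
inequality, the minor of $E$ in the rows $i_1<\cdots<i_e$ has a unique monomial
of least weight, namely $\prod_k\eta_{i_k-k}$. This monomial determines the
rows, so the maximal minors of $E$ are linearly independent. By the
Cauchy--Binet formula $\det\bar TE$ is a nonzero polynomial of degree $e$. Now
apply the Schwartz--Zippel lemma. \qed
\end{proof}

\begin{theorem}
Let $\varphi,\varphi_1,\ldots,\varphi_m\in\bR$ have degree at most $N$. Let
$f\ne0$ and $g$ be coprime $F$-linear combinations of
$\varphi_1,\ldots,\varphi_m$. A Las Vegas algorithm of cost $\tO(mN^3)$ either
proves that $\varphi\notin(\varphi_1,\ldots,\varphi_m)$, or finds
$u_1,\ldots,u_m$ of degree less than $3N$ such that
$$
\varphi-\sum_ju_j\varphi_j\in(f,g). \eqno(3.2)
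$$
\end{theorem}

\begin{proof}
The statement is invariant under a substitution $x\mapsto x+\alpha y$. Such a
substitution costs $\tO(N^2)$ for a polynomial of degree $O(N)$. So we may
assume that $f$ is monic in $y$ and $\deg_yf=\deg f=e$. If $e=0$, take all
$u_j=0$.

Otherwise identify $\bR/(f)$ with $F[x]^e$. Let $T_j$ be the matrix of
multiplication by $\varphi_j$, and put $T=(T_1,\ldots,T_m)$. Reduction modulo
$f$ does not raise the total degree, so the entries of $T$ have degree less
than $2N$. Its rank is $e$, because $g$ is prime to $f$. Let $M$ be the
$F[x]$-module generated by the columns of $T$. Then $\varphi$ belongs to
$(\varphi_1,\ldots,\varphi_m)$ exactly when its residue, also denoted by
$\varphi$, belongs to $M$.

\smallskip
{\em One rational solution.} Choose a random Toeplitz matrix $E$ of size
$me\times e$ and put $C=TE$. By Lemma 2 it is nonsingular except with
probability $e/|\La|$, and $\deg\det C\le2N^2$. After a random translation of
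$x$, which is undone at the end, $C(0)$ is nonsingular except with probability
$2N^2/|\La|$. We do not form $C$ itself.

Let $Z$ be the lower shift matrix of order $e$. The matrix $T_j$ commutes with
the companion matrix of $f$, which differs from $Z$ in one column. Hence
$\rank(ZT_j-T_jZ)\le2$. The square blocks $E_j$ of $E$ are Toeplitz, so
$\rank(ZE_j-E_jZ)\le2$. Since $C=\sum T_jE_j$, we get $\rank(ZC-CZ)\le4m$.

The same bound holds for $X=C(0)^{-1}$. As $I-ZZ^T$ has rank one, it follows
that $\rank(X-ZXZ^T)\le4m+1$. We form $C(0)$ in $\tO(mN^2)$ operations.
Gaussian elimination then gives $X$ and a decomposition
$$
X-ZXZ^T=\sum_{i=1}^{4m+1}p_iq_i^T
$$
in $O(N^3)$ operations. As in \cite{KKM}, we have
$$
X=\sum_{k\ge0}Z^k(X-ZXZ^T)(Z^T)^k=\sum_i\mathcal L(p_i)\mathcal L(q_i)^T,
$$
where $\mathcal L(p)$ is the lower triangular Toeplitz matrix with first column
$p$. So multiplying a vector by $X$ or $X^T$ costs $\tO(mN)$.

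Multiplying a vector by $E$, $T$ or $C$ modulo $x^l$ reduces to polynomial
products and a division by $f$ over $F[x]/(x^l)$. It costs $\tO(mNl)$. By the
transposition principle \cite{BLS} the same holds for the transposed matrices.

To solve a system with matrix $C$ modulo $x^l$, solve it to half the precision,
compute the residual, and solve for the second half. At precision one use $X$.
The total cost is $\tO(mNl)$. With $l=4N^2+1$, rational reconstruction gives
$q=C^{-1}\varphi$ and its least common denominator $\chi$, of degree at most
$2N^2$. The cost is $\tO(mN^3)$, and $T(Eq)=\varphi$. A system with matrix
$C^T$ and constant right side is solved in the same way.

\smallskip
{\em Local behaviour.} Fix an irreducible $\pi\in F[x]$. Express the columns of
$T$ in a basis of the localization $M_\pi$. Their coordinate matrix has rank
$e$ modulo $\pi$. By Lemma 2,
$$
\mbox{the columns of $C$ form a basis of $M_\pi$} \eqno(3.3)
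$$
except with probability $e/|\La|$.

Compute a second, independent solution, with data $E',C',q',\chi'$.

\smallskip
{\em The case $\varphi\in M$.} Apply (3.3) to $C'$ and to the at most $2N^2$
prime factors of $\chi$. Except with probability $2N^3/|\La|$, we get
$\gcd(\chi,\chi')=1$. Whenever this holds, write $s\chi+s'\chi'=1$. Then
$$
s\chi Eq+s'\chi'E'q'
$$
is a polynomial solution of the system with matrix $T$. It represents
polynomials $u_j$ with $\deg_yu_j<e$, $\deg_xu_j=O(N^2)$ and
$\varphi-\sum u_j\varphi_j\in(f)$. Reducing each $u_j$ by Corollary 2 gives
(3.2).

\smallskip
{\em The case $\varphi\notin M$.} If $\gcd(\chi,\chi')\ne1$, choose a random
row $\rho\in\La^e$. Compute $w=\rho\,C'^{-1}$ and the least common denominator
$\psi$ of the row $wT$. If $\psi w\varphi$ is not a polynomial, then
$\varphi\notin M$ is proved, since $\psi wT$ is polynomial. Otherwise start
again.

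To see that this test succeeds, fix $\pi$ with $\varphi\notin M_\pi$. If (3.3)
holds for $C'$, then $C'^{-1}T$ is integral at $\pi$, so $\pi$ does not divide
$\psi$. The vector $C'^{-1}\varphi$ is not integral at $\pi$. Hence neither is
$w\varphi$, except with probability $1/|\La|$.

In both cases a trial costs $\tO(mN^3)$ and fails with probability
$O(N^3/|\La|)$, which is at most $1/2$. \qed
\end{proof}

\section{Linear System Solving in $F[x,y]$}
\subsection{The Algorithm}
\begin{theorem}
Let $A\in F[x,y]^{n\times m}$ and $c\in F[x,y]^n$ have entries of total degree
at most $D\ge1$. A Las Vegas algorithm of cost $\tO(mn^3D^3)$ either proves
that $Av=c$ has no solution in $F[x,y]^m$, or finds one. With $N=nD$, the
solution found involves only monomials $x^iy^j$ with $\min(i,j)=O(N)$ and
$\max(i,j)=O(N^2)$.
\end{theorem}

We use two results on matrices of degree at most $D$ over $F[y]$. The rank of
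an $n\times m$ matrix and a maximal independent set of its rows are found in
$O(nm\min(n,m)D^2)$ operations \cite{MS03}. The determinant and the inverse of
a nonsingular matrix of order $r$, and hence its adjoint, are found in
$\tO(r^3D)$ operations \cite{LNZ,ZLS}.

\begin{proof}
All minors that occur have degree at most $N$. The algorithm has five steps.

\smallskip
{\em Step 1. Rank.} The ranks of $A$ and $(A,c)$ are the maxima of their ranks
at $N+1$ values of $x$. Find them, and find $r=\rank A$ independent rows, in
$\tO(mn^3D^3)$ operations. As in Section 2.1, we may now assume that $A$ has
$r\ge1$ rows.

\smallskip
{\em Step 2. The reduced equation.} Choose a random matrix
$\tilde B=(B,\xi_1,\xi_2)$ in $\La^{m\times(r+1)}$, where $B$ has $r-1$
columns. Put
$$
A'=A\tilde B=(G,b_1,b_2),\qquad H=(G,b_1).
$$
Start again if $\De(b_1)=\det H$ is zero. Otherwise compute $\det H$ and the
adjoint $H^*$ by evaluation and interpolation in $x$. The last row of $H^*$ is
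$\De$. Put
$$
h=\gcd(\De(b_1),\De(b_2)),\qquad f=\De(b_1)/h,\qquad g=\De(b_2)/h .
$$
Start again if $h$ does not divide every $\De(a_j)$. If it does, but does not
divide $\De(c)$, there is no solution. This step costs $\tO(mN^3)$.

Call the trial {\em lucky\/} if $B$ is admissible, $\det H\ne0$, and $h$
divides every $\De(a_j)$. The first condition fails with probability at most
$r(2N+1)/|\La|$ by Theorem 4. Given the first, the second fails with
probability at most $1/|\La|$. For the third, let $h_0=\gcd_j\De(a_j)$. Each of
the at most $N$ prime factors of $\De(b_1)/h_0$ divides $\De(b_2)/h_0$ with
probability at most $1/|\La|$. So a trial is lucky with probability at least
$1/2$.

\smallskip
{\em Step 3. The small part.} Apply Theorem 5 to $\varphi_j=\De(a_j)/h$ and
$\varphi=\De(c)/h$. If $\varphi\notin(\varphi_1,\ldots,\varphi_m)$, there is no
solution by Theorem 2. Otherwise we obtain $u\in\bR^m$ of degree less than
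$3N$. Put $c'=c-Au$. Then
$$
\De(c')/h\in(f,g). \eqno(4.1)
$$

\smallskip
{\em Step 4. The part of large degree in $x$.} For $d\in\bR^r$ and $t\in\bK$
put
$$
p(d)=(B,\xi_1)H^*d,\qquad
W(d,t)=\frac{p(d)+t\,\bigl(\De(b_1)\xi_2-p(b_2)\bigr)}{\De(b_1)} . \eqno(4.2)
$$
Since $Ap(d)=\De(b_1)d$, we have $AW(d,t)=d$ for every $t$. More precisely,
$W(d,t)=\tilde B\omega$, where $\omega$ is the unique rational solution of
$A'\omega=d$ with last coordinate $t$.

Apply Lemma 1 to $\De(c')/h$, obtaining $a,t,P$. Let $w=W(c',t)$. Compute $Pw$
from (4.2) by exact division, and start again if the division fails. Then
compute $w_+$. The vector
$$
c''=c'-Aw_+=Aw_-
$$
is polynomial, of degree less than $D$ in $x$ and $O(N)$ in $y$. It is
therefore obtained by computing $c'-Aw_+$ modulo $x^D$.

\smallskip
{\em Step 5. The part of large degree in $y$.} The polynomial $\De(c'')$ is
divisible by $h$, because $\De(c)$ and all $\De(a_j)$ are. Apply Lemma 1 to
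$\De(c'')/h$ with $x$ and $y$ interchanged. This gives $t'\in F(y)[x]$ with
$\deg_xt'<\deg_xf$, and a denominator $P'\in F[y]$. Compute $w'=W(c'',t')$ by
exact divisions, first by $\De(b_1)$ and then by $P'$. If one of them fails,
start again. Otherwise return
$$
v=u+w_++w'.
$$

\smallskip
{\em Correctness and cost.} Any vector returned is polynomial and satisfies
$$
Av=(c-c')+(c'-c'')+c''=c.
$$
The vectors $c',c''$ and $p(b_2),p(c'),p(c'')$ have degree $O(N)$, and cost
$\tO(mrN^2)$ to compute. Formula (4.2) then needs only $O(1)$ operations for
each of the $m$ coordinates. They involve polynomials of degree $O(N^2)$ in one
variable and $O(N)$ in the other. In particular, no matrix is multiplied by a
vector of large degree. So a trial costs $\tO(mN^3)$, and $v$ has the stated
shape.

\smallskip
{\em A lucky trial does not start again.} By admissibility, a vector of $L$
killed by $\De$ lies in $G\bR^{r-1}$. We use this three times.

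First, by (4.1) there is $\omega_0\in\bR^{r+1}$ with $A'\omega_0=c'$.

Second, $\De(gb_1-fb_2)=0$. So the kernel of $A'$ over $\bK$ is spanned by a
polynomial vector $\kappa$ whose last two coordinates are $g$ and $-f$.

Third, let $\omega$ be the solution of $A'\omega=c'$ with last coordinate $t$.
Applying $\De$ shows that its last two coordinates are $a$ and $t$. The vector
$Pc'-(Pa)b_1-(Pt)b_2$ lies in $L$ and is killed by $\De$. Hence $P\omega$ is
polynomial, and the division in Step 4 is exact.

Now write $\omega=\omega_0+\theta\kappa$. Both $\theta f$ and $\theta g$ lie in
$F(x)[y]$, and $f,g$ are coprime. Hence $\theta\in F(x)[y]$. Consider
$$
\omega'=\omega_0+\theta_+\kappa-\omega_+=\omega_--\theta_-\kappa. \eqno(4.3)
$$
The first expression shows that $\omega'$ is polynomial. Since $\tilde B$ is
constant, $w_+=\tilde B\omega_+$, and so $A'\omega'=c''$. The second expression
shows that the last coordinate of $\omega'$ is $t_-+\theta_-f$, whose degree in
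$x$ is less than $\deg_xf$. By the uniqueness in Lemma 1, this coordinate is
$t'$. Therefore $w'=\tilde B\omega'$ is polynomial, and Step 5 succeeds. \qed
\end{proof}

\begin{corollary}
Let $S$ be a fixed finitely generated commutative $F$-algebra of Krull
dimension at most two. Fix a presentation of $S$ as a finite module over
$F[x,y]$, together with the multiplication table of its generators. A system of
$n$ equations in $m$ unknowns over $S$, whose entries have coordinates of
degree at most $D\ge1$, can be solved or proved unsolvable by a Las Vegas
algorithm of cost $\tO((m+n)n^3D^3)$.
\end{corollary}

\begin{proof}
Such a presentation exists by Noether normalization. Write the unknowns in
coordinates, and for each equation add unknown multiples of the defining
relations. This gives an equivalent system over $F[x,y]$ with $O(n)$ equations,
$O(m+n)$ unknowns and degree $D+O(1)$. \qed
\end{proof}

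\subsection{Testing Solvability}
We use the following result of Storjohann \cite{Sto}. For a nonsingular matrix
of order $k$ and degree $O(d)$ over $F[y]$, the determinant and the rational
solution of a system with right side of degree $O(d)$ can be found in
$\tO(k^\be d)$ operations.

\begin{theorem}
Under the assumptions of Theorem 6, let $m=O(n)$. A Monte Carlo algorithm of
cost $\tO((nD)^{\be+1})$ decides whether $Av=c$ has a solution in $F[x,y]^m$,
with error probability at most $1/4$.
\end{theorem}

\begin{proof}
In Step 1, find the ranks and the independent rows at one random point of
$\La^2$.

In Step 2 we need only the last row of $H^*$. At each of $O(N)$ values of $x$
it is found from one determinant and one system with matrix $H^T$, in
$\tO(n^\be D)$ operations. Cut this row into $O(n)$ pieces of degree less than
$D$ in $y$. Its product with $(A,c,b_2)$ then also costs $\tO(n^\be D)$.
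Interpolation, the computation of $h$ and the divisions by $h$ cost
$\tO(N^3)$.

In Step 3, answer yes if $f$ is constant. Otherwise form the matrices $C$ and
$C'$ of Theorem 5 explicitly. A column of $C$ is the residue modulo $f$ of a
sum $\sum_j\varphi_j(x,y)\,\eta_j(y)$ with $\deg\eta_j<N$. All these sums come
from one product of matrices of order $O(N)$ and degree $O(N)$ over $F[y]$.
This costs $\tO(N^{\be+1})$, and the reductions cost $\tO(N^3)$. Compute $\chi$
and $\chi'$ by \cite{Sto} in $\tO(N^{\be+1})$ operations. Answer yes exactly
when they are coprime. Any step that would start again answers arbitrarily
instead.

In a lucky trial with $h\mid\De(c)$, the system is solvable exactly when
$\varphi\in M$, by Theorem 2. If $\varphi\notin M$, then $\chi$ and $\chi'$ are
not coprime. If $\varphi\in M$, they are coprime except with probability
$O(N^3/|\La|)$. All other errors together also have probability
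$O(N^3/|\La|)$. \qed
\end{proof}

\subsection{The Size of the Solutions}
The following system is a variant of the Masser--Philippon example for the
effective Nullstellensatz (see \cite{Bro}).

\begin{theorem}
Let $F$ have characteristic zero and let $k,D\ge1$. There is a system over
$F[x,y]$ with $n=2k+1$ equations, $m=2k+2$ unknowns and degree at most $D$ that
has polynomial solutions, each of which contains at least $k^4D^3/2$ monomials.
\end{theorem}

\begin{proof}
Put $\ell=x-y$ and $K=kD$. In the unknowns $p_0,\ldots,p_k,q_0,\ldots,q_k$
consider the system
$$
p_j=(y+1)^Dp_{j-1},\quad q_j=\ell^Dq_{j-1}\quad(j=1,\ldots,k),\qquad
p_0-\ell p_k+q_k=1 .
$$
It is equivalent to $(1-\ell(y+1)^K)p_0+\ell^Kq_0=1$. So it is solvable, and
every solution satisfies
$$
p_j\equiv\sum_{i=0}^{K-1}\ell^i(y+1)^{Ki+jD}\pmod{\ell^K}. \eqno(4.4)
$$
The ideal $(\ell^K)$ is homogeneous, so (4.4) holds in each degree separately.
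The summand with index $i$ has a nonzero component in degree $s$ exactly when
$i\le s\le(K+1)i+jD$. This component is a scalar multiple of $\ell^iy^{s-i}$.

Let $1\le i\le K-1$, and let $s$ be one of the $K+1$ integers with
$$
(K+1)(i-1)+jD<s\le(K+1)i+jD .
$$
Then $i$ is the least index that contributes in degree $s$. So the component of
$p_j$ of degree $s$ is nonzero and divisible by $(x-y)^i$. Such a form has at
least $i+1$ monomials. Indeed, its coefficients $c_l$ satisfy
$\sum_l c_ll^\mu=0$ for $\mu=0,\ldots,i-1$, and a Vandermonde matrix with
distinct nodes is nonsingular.

The constant term of $p_j$ is also nonzero. Thus each $p_j$ has at least
$$
1+(K+1)\sum_{i=1}^{K-1}(i+1)\ \ge\ K^3/2
$$
monomials. Summing over $j$ gives the bound. \qed
\end{proof}

For these systems $k^4D^3=\Theta(mn^3D^3)$. Up to logarithmic factors, the cost
in Theorem 6 is therefore the cost of writing down the answer.

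\begin{thebibliography}{99}
\bibitem{Asc} M. Aschenbrenner. Ideal membership in polynomial rings over the
integers. J. Amer. Math. Soc. 17 (2004), 407--441.

\bibitem{BLS} A. Bostan, G. Lecerf, \'E. Schost. Tellegen's principle into
practice. Proc. ISSAC 2003, 37--44.

\bibitem{Bou} N. Bourbaki. Alg\`ebre commutative, Chapitre VII. Hermann, 1965.

\bibitem{Bro} W. D. Brownawell. Bounds for the degrees in the Nullstellensatz.
Ann. of Math. 126 (1987), 577--591.

\bibitem{DL} G. M. D\'{\i}az-Toca, H. Lombardi. Calcul matriciel
g\'en\'eralis\'e sur les domaines de Pr\"ufer. arXiv:1508.00345.

\bibitem{Dix} J. D. Dixon. Exact solution of linear equations using $p$-adic
expansions. Numer. Math. 40 (1982), 137--141.

\bibitem{GG} J. von zur Gathen, J. Gerhard. Modern Computer Algebra, 3rd ed.
Cambridge University Press, 2013.

\bibitem{Gie} M. Giesbrecht. Efficient parallel solution of sparse systems of
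linear Diophantine equations. Proc. PASCO 1997, 1--10.

\bibitem{Her} G. Hermann. Die Frage der endlich vielen Schritte in der Theorie
der Polynomideale. Math. Ann. 95 (1926), 736--788.

\bibitem{HKS} J. Herzog, S. Kumashiro, D. I. Stamate. Graded Bourbaki ideals of
graded modules. Math. Z. 299 (2021).

\bibitem{HL} J. van der Hoeven, R. Larrieu. Fast Gr\"obner basis computation
and polynomial reduction for generic bivariate ideals. Appl. Algebra Engrg.
Comm. Comput. 30 (2019), 509--539.

\bibitem{IMH} O. H. Ibarra, S. Moran, R. Hui. A generalization of the fast LUP
matrix decomposition algorithm and applications. J. Algorithms 3 (1982),
45--56.

\bibitem{KKM} T. Kailath, S.-Y. Kung, M. Morf. Displacement ranks of matrices
and linear equations. J. Math. Anal. Appl. 68 (1979), 395--407.

\bibitem{KKS} E. Kaltofen, M. S. Krishnamoorthy, B. D. Saunders. Parallel
algorithms for matrix normal forms. Linear Algebra Appl. 136 (1990), 189--208.

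\bibitem{KS} E. Kaltofen, B. D. Saunders. On Wiedemann's method of solving
sparse linear systems. Proc. AAECC-9, LNCS 539 (1991), 29--38.

\bibitem{LNZ} G. Labahn, V. Neiger, W. Zhou. Fast, deterministic computation of
the Hermite normal form and determinant of a polynomial matrix. J. Complexity
42 (2017), 44--71.

\bibitem{Mal} G. I. Malaschonok. Effective matrix methods in commutative
domains. Formal Power Series and Algebraic Combinatorics, Springer, 2000,
506--517. arXiv:1711.09456.

\bibitem{MU} A. Miasnikov, A. Ushakov. Quantum polynomial-time conjugacy in
metabelian groups. arXiv:2610.27250.

\bibitem{MS99} T. Mulders, A. Storjohann. Diophantine linear system solving.
Proc. ISSAC 1999, 181--188.

\bibitem{MS03} T. Mulders, A. Storjohann. On lattice reduction for polynomial
matrices. J. Symbolic Comput. 35 (2003), 377--401.

\bibitem{MS04} T. Mulders, A. Storjohann. Certified dense linear system
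solving. J. Symbolic Comput. 37 (2004), 485--510.

\bibitem{SS} \'E. Schost, C. St-Pierre. Newton iteration for lexicographic
Gr\"obner bases in two variables. J. Algebra 653 (2024).

\bibitem{Sto} A. Storjohann. High-order lifting and integrality certification.
J. Symbolic Comput. 36 (2003), 613--648.

\bibitem{Vil} G. Villard. Elimination ideal and bivariate resultant over finite
fields. Proc. ISSAC 2023.

\bibitem{ZLS} W. Zhou, G. Labahn, A. Storjohann. A deterministic algorithm for
inverting a polynomial matrix. J. Complexity 31 (2015), 162--173.
\end{thebibliography}

\end{document}
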